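\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf A Short Proof of the Convergence Rate\\ of Weighted Break Point Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baek's estimator dates a break of size $\delta_T$ in a linear regression by maximizing a weighted least-squares objective. This paper gives a short proof that its error is $O_p(\norm{\delta_T}^{-2})$. The objective is a seminorm of the data, and at the true date it vanishes on the residuals of the correctly dated regression. One triangle inequality therefore replaces the expansion of the objective, and no smoothness of the weights is needed. The original theorem requires one correction. It is false under the strict identification inequality that it assumes, and that inequality has to hold uniformly. I verify the uniform condition for the standard weights and show that it is necessary as well as sufficient in Gaussian models with fixed regressors.
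\end{abstract}

\section{Introduction}

The date of a structural break is usually estimated by least squares (LS). When the break is small, this estimate often falls at one end of the sample. \citet{Baek} addresses the problem by inserting a date-dependent weight matrix into the LS objective. The main result of that paper, its Theorem 1, states that the weighted estimator keeps the LS rate: the estimated date is within $O_p(\norm{\delta_T}^{-2})$ of the true one.\footnote{All statements about \citet{Baek} refer to the arXiv version dated June 2020.} \citet{TK} use the weighted objective to estimate two breaks one at a time.

The LS rate was obtained by \citet{Bai94} for a shift in the mean and by \citet{Bai97} for multiple regression. Estimators of a mean shift based on cumulative sums are treated by \citet{AHV}, \citet{HK} and, in the multivariate case, \citet[Lemma E.1]{MO}. Baek's proof follows \citet{Bai97}. It expands the squared objective around the true coefficients into a drift and four noise terms. These terms must be shown to cancel to first order, which calls for estimates on the increments of the weights and of several matrix square roots and inverses. A separate matrix calculation bounds the drift.

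This paper centers the objective at the coefficients \emph{fitted} at the true date. There is then no noise term at the true date, so nothing has to cancel. The weights drop out after one triangle inequality. What remains is a lower bound for sums of squares on two blocks of dates and a maximal inequality. Appendix A contains the whole proof, and the only outside result it uses is Doob's inequality. It covers partial breaks, mixingale errors, data-dependent weights and an untrimmed search. It also gives the LS rate of \citet{Bai97} and the version for weakly exogenous regressors, whose proof Baek omits.

The ingredients have precedents. Writing a change-point objective as a seminorm and applying the triangle inequality is the approach of \citet{Dumbgen} and \citet{BWZ} in models without regressors. In such models my centering amounts to subtracting from the noise a multiple of its value at the true date, a device that I attribute to that line of work. The two-block bound is the one used for consistency by \citet{BP}, and the maximal inequality is due to \citet{McLeish}. The contribution here is to do the centering by the normal equations, which works when the seminorm changes with the date through arbitrary matrix weights.

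Baek's theorem cannot be proved exactly as printed, because there are counterexamples. It assumes that, without noise, the objective is strictly larger at the true date than elsewhere. Its proof needs this inequality to hold with a uniform margin. I prove the full conclusion under a margin condition weaker than the one that proof relies on, with no strengthening of the conditions on the data or the break size.

Section \ref{sec:mean} explains the idea for a shift in the mean. Section \ref{sec:multi} states the theorems. Section \ref{sec:weights}, which the proof of the theorems does not use, verifies the margin condition and shows why it is needed. Section \ref{sec:conclusion} concludes.

\section{Break in the Mean}\label{sec:mean}

Let $y_t=\mu+\delta\mathbf 1\{t>k_0\}+\varepsilon_t$ for $t=1,\dots,T$, and let $Y=(y_1,\dots,y_T)'$. Given weights $\omega_k=\omega(k/T)$, the estimator maximizes
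\[
|Y|_k=\omega_k\Big(\frac{T}{k(T-k)}\Big)^{1/2}\Big|\sum_{t>k}(y_t-\bar y)\Big|,
\]
which is a seminorm of $Y$ for each $k$. Write $Y=u+e$, where $u$ is the step function formed by the sample means before and after $k_0$. The residuals $e$ sum to zero in each regime, so $|Y|_{k_0}=|u|_{k_0}$ exactly. A date $k$ can therefore do as well as $k_0$ only if
\[
|u|_{k_0}-|u|_k\le |e|_k .
\]
The left side is the loss from misdating a noiseless step. For good weights it has order $|\delta|\,|k-k_0|/\sqrt T$. Near $k_0$ the right side involves only the residuals between $k$ and $k_0$, and has order $(|k-k_0|/T)^{1/2}$. Comparing the two suggests $|k-k_0|=O_p(\delta^{-2})$.

For later use, put $r=k_0/T$, $f_-(\rho)=\omega(\rho)^2\rho/(1-\rho)$ and $f_+(\rho)=\omega(\rho)^2(1-\rho)/\rho$. For a noiseless step of unit height, the loss in the squared objective is
\begin{equation}\label{eq:Gstar}
G_k^*=\begin{cases}
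T(1-r)^2\{f_-(r)-f_-(k/T)\}, & k\le k_0,\\
Tr^2\{f_+(r)-f_+(k/T)\}, & k\ge k_0.
\end{cases}
\end{equation}

\section{Partial Break with Multiple Regressors}\label{sec:multi}

The model is
\[
y_t=x_t'\beta+z_t'\delta_T\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad z_t=R'x_t,\qquad t=1,\dots,T,
\]
with $x_t\in\mathbb R^p$ and $z_t\in\mathbb R^q$. All variables may depend on $T$. Let $X$ have rows $x_t'$, let $Z_k$ have rows $z_t'\mathbf 1\{t>k\}$, and write $Z_0$ for $Z_{k_0}$. Put $M=I-X(X'X)^{-1}X'$ and $N_k=Z_k'MZ_k$. For positive definite $q\times q$ weights $\Omega_k$, define seminorms on $\mathbb R^T$ by
\[
|v|_k=\norm{\Omega_k^{1/2}N_k^{-1/2}Z_k'Mv}.
\]
Weights that depend on the data are held at their realized values. Baek's objective is $Q_T(k)=|Y|_k$, and the estimator is
\[
\hat k=\argmax_k |Y|_k,\qquad \hat\rho=\hat k/T.
\]
The search runs over $1,\dots,T-1$, or any nonrandom subset containing $k_0$. Dates with singular $N_k$ are omitted, and ties are broken arbitrarily.

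Let $P_k$ be the orthogonal projection on the columns of $MZ_k$. Then
\begin{equation}\label{eq:proj}
\norm{P_kv}=\norm{N_k^{-1/2}Z_k'Mv},\qquad |v|_k\le\norm{\Omega_k}^{1/2}\norm{P_kv}.
\end{equation}
For a noiseless break of size $c\in\mathbb R^q$, the losses from choosing date $k$ under the weighted objective and under LS are, respectively,
\[
G_k(c)=|MZ_0c|_{k_0}^2-|MZ_0c|_k^2,\qquad D_k(c)=\norm{(I-P_k)MZ_0c}^2 .
\]

I write $d_k=|k-k_0|$ and $n_k=\min\{k,T-k\}$. The \emph{anchored blocks} of length $j$ are the first $j$ dates, the last $j$ dates, the $j$ dates ending at $k_0$, and the $j$ dates following $k_0$. The notation $A\lesssim B$ means the following: for each $\epsilon>0$ there is a constant $K$ such that, for all large $T$, with probability at least $1-\epsilon$, $A\le KB$ holds simultaneously for all the dates and vectors involved. Adding ``for large $j$'' restricts the claim to $j\ge m$, where $m$ may depend on $\epsilon$ but not on $T$.

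\begin{assumption}\label{A:data}
\begin{enumerate}[(i)]
\item $k_0=[\rho_0T]$ for a fixed $\rho_0\in(0,1)$, and $R$ is a fixed matrix of rank $q$.
\item If $H_j$ is the sum of $x_tx_t'$ over an anchored block of length $j$, then $\norm{H_j}\lesssim j$ for all $j$, and $\lambda_{\min}(H_j)\gtrsim j$ for large $j$.
\item $E\norm{x_t}^2$ is bounded, and the error array is independent of the regressor array. There are a filtration $\{\mathcal F_t\}$ and a fixed nonincreasing summable sequence $\{\psi_i\}$ such that, in $L^2$ norm and for all $i\ge0$,
\[
\norm{E(\varepsilon_t|\mathcal F_{t-i})}_2\le\psi_i,\qquad
\norm{\varepsilon_t-E(\varepsilon_t|\mathcal F_{t+i})}_2\le\psi_{i+1}.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A:weight}
$\max_k\norm{\Omega_k}=O_p(1)$ and, for each $\tau\in(0,1)$,
\begin{equation}\label{eq:margin}
G_k(c)\gtrsim\min\{D_k(c),\,T^\tau\norm c^2\}\qquad\text{for large }d_k .
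\end{equation}
\end{assumption}

\begin{assumption}\label{A:delta}
$\delta_T$ is bounded, and $T^{1/2-\gamma}\norm{\delta_T}\to\infty$ for some $\gamma\in(0,1/2)$.
\end{assumption}

Assumption \ref{A:data} is a weakening of Baek's Assumption 1. Assumption \ref{A:delta} covers both the fixed and the shrinking breaks of that paper.

Assumption \ref{A:weight} contains the correction. Condition \eqref{eq:margin} holds if the weighted loss is at least a fixed fraction of the LS loss. The cap $T^\tau\norm c^2$ only weakens this requirement, and is included so that the condition is also necessary. Baek assumes $G_k(c)>0$ for $k\ne k_0$ and $c\ne0$, together with boundedness, continuity in the data and a differentiable limit of the weights. From these the first lemma of Baek's Appendix B infers $G_k(c)\gtrsim d_k\norm c^2$ for large $d_k$. That property would imply \eqref{eq:margin}, because
\begin{equation}\label{eq:Dupper}
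D_k(c)\le\norm{(Z_0-Z_k)c}^2\lesssim d_k\norm c^2 .
\end{equation}
Section \ref{sec:necessity} shows that the inference is invalid.\footnote{In the proof of that lemma a term $(b/T)\norm{F_k}$ is discarded, although it has the same order, $T^{-2}$, as the term retained.}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A:data}, \ref{A:weight} and \ref{A:delta},
\[
\hat k-k_0=O_p(\norm{\delta_T}^{-2}),\qquad
\hat\rho-\rho_0=O_p(T^{-1}\norm{\delta_T}^{-2})=o_p(1).
\]
\end{theorem}

The same argument handles weakly exogenous regressors, the case of Baek's Theorem 2.

\begin{theorem}\label{thm:weak}
Theorem \ref{thm:main} remains true if Assumption \ref{A:data}(iii) is replaced by the following: $E\norm{x_t}^4$ and $E\varepsilon_t^4$ are bounded, and $\varepsilon_t$ is a martingale difference sequence for $\mathcal F_t=\sigma\{\varepsilon_s,x_{s+1}:s\le t\}$.
\end{theorem}

Both theorems are proved in Appendix A.

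\section{Conditions on the Weight Matrix}\label{sec:weights}

The two propositions of this section are proved in Appendix B.

\subsection{Standard weights}

Call the regressors \emph{stable} if there is a nonrandom positive definite $\Sigma_x$ with the following property. For all $\eta,\epsilon>0$ there is an $m$ such that, for large $T$ and with probability at least $1-\epsilon$, $\norm{H_j/j-\Sigma_x}\le\eta$ for all blocks of length $j\ge m$ that end at or follow $k_0$. A constant regressor is stable. So are stationary ergodic regressors with a nonsingular second moment matrix, by the ergodic theorem.

\begin{proposition}\label{prop:weights}
Under Assumption \ref{A:data}(i)--(ii), Assumption \ref{A:weight} holds in each of these cases.
\begin{enumerate}[(a)]
\item $\Omega_k=I_q$.
\item $\Omega_k=N_k/T$; $T^{-1}\sum_{t\le sT}x_tx_t'\overset{p}{\to}s\Sigma_x$ uniformly in $s\in[0,1]$, with $\Sigma_x$ nonrandom and positive definite; and either $q=1$ or the regressors are stable.
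\item $\Omega_k=\omega(k/T)^2I_q$ is uniformly bounded over the dates searched; the regressors are stable; and $\omega$ is positive and differentiable on $(0,1)$ with $|\omega'(\rho)/\omega(\rho)|<\{2\rho(1-\rho)\}^{-1}$.
\end{enumerate}
\end{proposition}

Case (a) is LS. Case (b) is Baek's representative weight matrix, and the convergence it requires is Baek's Assumption 1(iv). Case (c) uses the slope condition that Baek gives for the mean model. It includes $\omega(\rho)=\{\rho(1-\rho)\}^a$ for $0\le a\le1/2$, and for $-1/2\le a<0$ if the search is trimmed.

\subsection{Necessity of a uniform margin}\label{sec:necessity}

\begin{proposition}\label{prop:necessary}
Let Assumption \ref{A:data} hold with nonrandom regressors and i.i.d.\ $N(0,1)$ errors. Let the weights be nonrandom and uniformly bounded, with $\lambda_{\min}(\Omega_{k_0})$ bounded away from zero and $G_k(c)\ge0$ for all $k$ and $c$.
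\begin{enumerate}[(a)]
\item Suppose that $\delta_T$ is bounded and that, along a subsequence, there are dates $k=k_T$ with $G_k(\delta_T)=O(1)$ and $d_k\norm{\delta_T}^2\to\infty$. Then along that subsequence, for every $C$,
\[
\liminf P\big(|\hat k-k_0|>C\norm{\delta_T}^{-2}\big)\ge1/2 .
\]
\item The conclusion of Theorem \ref{thm:main} holds for every $\delta_T$ satisfying Assumption \ref{A:delta} if and only if Assumption \ref{A:weight} holds.
\end{enumerate}
\end{proposition}

Part (a) gives a counterexample to the printed theorem. In the model of Section \ref{sec:mean}, take i.i.d.\ standard normal errors, $\rho_0=1/2$, $\delta=1$ and
\[
\Omega_k=\omega_k^2=\exp(4k/T).
\]
These weights are bounded and have a smooth positive limit. Since $(\ln f_\mp)'=4\pm\{\rho(1-\rho)\}^{-1}$, the function $f_-$ is strictly increasing and $f_+$ is strictly decreasing. By \eqref{eq:Gstar}, Baek's strict inequality holds for every pair $k\ne k_0$, so all the printed hypotheses are met. However, $f_+'$ has a double zero at $1/2$. For even $T$ and $k=k_0+[\sqrt T]$ this gives $G_k^*=O(T^{-1/2})$, and hence $\hat k-k_0$ is not $O_p(1)$.

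The same argument applies to $\Omega_k=\exp(4\min\{|k-T/2|,\sqrt T\}/T)$. These weights converge uniformly to the LS weight, so a slope condition on the limit alone would not repair the theorem.\footnote{Even consistency can fail under the printed hypotheses, which allow a zero limit. In the same model, $\Omega_k=1/\{k(T-k)\}$ makes $f_\pm$ strictly monotone, and $\hat k$ maximizes the absolute difference of the two subsample means. This difference is at most $1+o_p(1)$ uniformly on $[T/4,3T/4]$, and exceeds $2$ at $k=1$ with positive limiting probability.}

\section{Conclusion}\label{sec:conclusion}

Centering at the correctly dated fit reduces the rate of the weighted estimator to a bound on partial sums of residuals. The weights enter only through their size and through the loss they assign to misdating a noiseless break. That loss must be uniformly positive in the sense of \eqref{eq:margin}, and this holds for the standard weights under the conditions of Proposition \ref{prop:weights}.

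\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\noindent\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:weak}}

\begin{proof}
Regress $Y$ on $(X,Z_0)$. Let $\tilde\delta$ be the coefficient on $Z_0$, let $e$ be the residual vector, and put $u=MZ_0\tilde\delta$. Then $MY=u+e$, $X'e=0$ and $Z_0'e=0$, so
\[
|u|_{k_0}=|Y|_{k_0}\le|Y|_{\hat k}\le|u|_{\hat k}+|e|_{\hat k}.
\]
Using $a^2-b^2\le2a(a-b)$ and \eqref{eq:proj}, we obtain
\begin{equation}\label{eq:key}
G_{\hat k}(\tilde\delta)\le2|u|_{k_0}|e|_{\hat k}\le2\max_k\norm{\Omega_k}\,\norm u\,\norm{P_{\hat k}e}.
\end{equation}
Two lemmas, proved below, bound the quantities needed. Neither involves the weights or the break size.

\begin{lemma}\label{lem:design}
(a) $\norm{Xb+Z_0c}^2\gtrsim T(\norm b^2+\norm c^2)$.
(b) $\lambda_{\min}(N_k)\gtrsim n_k$ for large $n_k$.
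(c) $D_k(c)\gtrsim d_k\norm c^2$ for large $d_k$.
\end{lemma}

\begin{lemma}\label{lem:noise}
(a) $\norm{\tilde\delta-\delta_T}\lesssim T^{-1/2}$.
(b) $\max_k\norm{P_ke}\lesssim\sqrt{\ln T}$.
(c) For each nonrandom $h\ge1$, which may depend on $T$, $\max_{d_k\ge h}\norm{Z_k'e}/d_k\lesssim h^{-1/2}$, with a constant that does not depend on $h$.
\end{lemma}

Fix $\epsilon>0$ and $\tau\in(1-\gamma,1)$, and put $h=C\norm{\delta_T}^{-2}$. Work on an event of probability at least $1-\epsilon$ on which the bounds in the assumptions and lemmas all hold. Their constants and thresholds do not depend on $C$. Since $\delta_T$ is bounded, $h$ exceeds the thresholds when $C$ is large. Suppose that $d:=d_{\hat k}\ge h$.

By Lemma \ref{lem:noise}(a), $\norm{\tilde\delta}\ge\norm{\delta_T}/2$ for large $T$. Also $\norm u\le\norm{Z_0\tilde\delta}\lesssim\sqrt T\norm{\tilde\delta}$. Hence \eqref{eq:key}, \eqref{eq:margin} and Lemma \ref{lem:design}(c) give
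\begin{equation}\label{eq:basic}
\min\{d,T^\tau\}\norm{\delta_T}\lesssim\sqrt T\,\norm{P_{\hat k}e}.
\end{equation}
By Lemma \ref{lem:noise}(b) and Assumption \ref{A:delta}, $\min\{d,T^\tau\}\lesssim T^{1-\gamma}\sqrt{\ln T}=o(T^\tau)$. Thus $d<T^\tau$, and so $n_{\hat k}\gtrsim T$. Now \eqref{eq:proj} and Lemma \ref{lem:design}(b) give $\sqrt T\norm{P_{\hat k}e}\lesssim\norm{Z_{\hat k}'e}$. Returning to \eqref{eq:basic} and applying Lemma \ref{lem:noise}(c),
\[
\norm{\delta_T}\lesssim\norm{Z_{\hat k}'e}/d\lesssim h^{-1/2}=C^{-1/2}\norm{\delta_T}.
\]
This is impossible for large $C$. Therefore $P(d_{\hat k}\ge C\norm{\delta_T}^{-2})\le\epsilon$ for large $T$. The claim for $\hat\rho$ follows from $|\hat\rho-\rho_0|\le(d_{\hat k}+1)/T$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:design}}

\begin{proof}
Suppose that $v_t=x_t'b$ on one anchored block and $v_t=x_t'(b+Rc)$ on a disjoint one, both of length at least $j$. By Assumption \ref{A:data}(i)--(ii), for large $j$,
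\begin{equation}\label{eq:twoblock}
\norm v^2\gtrsim j(\norm b^2+\norm{b+Rc}^2)\gtrsim j(\norm b^2+\norm c^2).
\end{equation}
For (a), use the two regimes. For (b), $v=MZ_kc$ is $Z_kc$ plus a combination of columns of $X$; use the blocks $t\le k$ and $t>k$. For (c), $v=(I-P_k)MZ_0c$ is $Z_0c$ plus a combination of columns of $X$ and $Z_k$; use the $j=\min\{d_k,n_{k_0}\}$ dates on each side of the break. These dates all lie on one side of $k$, so \eqref{eq:twoblock} applies, and $j\ge d_kn_{k_0}/T\gtrsim d_k$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:noise}}

\begin{proof}
Let $S_j$ be the sum of $x_t\varepsilon_t$ over the anchored block of length $j$, of any one of the four kinds. We first show that, for some constant $K$,
\begin{equation}\label{eq:max}
E\max_{j\le n}\norm{S_j}^2\le Kn .
\end{equation}
A backward sum is a difference of two forward sums, so it suffices to treat forward sums from an arbitrary starting date. Doob's inequality states that the maximum absolute value of a martingale has at most twice the $L^2$ norm of its last term. In Theorem \ref{thm:weak}, the $x_t\varepsilon_t$ are martingale differences with bounded variances, and \eqref{eq:max} follows. In Theorem \ref{thm:main}, $\varepsilon_t=\sum_{i\in\mathbb Z}\xi_{t,i}$ in $L^2$, where $\xi_{t,i}=E(\varepsilon_t|\mathcal F_{t+i})-E(\varepsilon_t|\mathcal F_{t+i-1})$. For each $i$ these are martingale differences in $t$, of norm at most $2\psi_{|i|}$. For constants $a_t$, the largest absolute partial sum of $a_t\varepsilon_t$ thus has $L^2$ norm at most $4\sum_i\psi_{|i|}(\sum_ta_t^2)^{1/2}$. By independence we may condition on $X$ and take $a_t$ to be a coordinate of $x_t$. This gives \eqref{eq:max}.

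Summing \eqref{eq:max} over dyadic ranges of $j$ yields
\begin{equation}\label{eq:dyadic}
E\max_{j\ge h}\frac{\norm{S_j}^2}{j^2}\le\frac{4K}h,\qquad
E\max_{j}\frac{\norm{S_j}^2}{j}\le2K(1+\log_2T).
\end{equation}

By \eqref{eq:max}, $(X,Z_0)'\varepsilon=O_p(\sqrt T)$. By Lemma \ref{lem:design}(a), all coefficients of the regression on $(X,Z_0)$ then have error $O_p(T^{-1/2})$. This proves (a), and shows that $|e_t-\varepsilon_t|\lesssim\norm{x_t}/\sqrt T$.

By the normal equations, the $z_te_t$ sum to zero in each regime. Up to sign, $Z_k'e$ is therefore the sum of $z_te_t$ over the block between $k$ and any one of $0$, $k_0$ and $T$. If that block has length $j$, then
\begin{equation}\label{eq:bridge}
\norm{Z_k'e}\lesssim\norm{S_j}+j/\sqrt T .
\end{equation}
Taking $j=d_k$ and using \eqref{eq:dyadic} proves (c), since only $h\le T$ matters. Taking $j=n_k$ and using Lemma \ref{lem:design}(b) gives $\norm{P_ke}\lesssim\norm{Z_k'e}/\sqrt{n_k}\lesssim\sqrt{\ln T}$ for large $n_k$.

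It remains to prove (b) for $n_k\le m$, with $m$ fixed. Let $J$ consist of the first $m$ and last $m$ dates. Since $MXR=0$, every vector in the range of $P_k$ equals $Mv$ for some $v$ supported on $J$. For such $v$,
\[
\norm{v-Mv}^2\le\norm v^2\sum_{t\in J}\norm{x_t}^2\big/\lambda_{\min}(X'X)\lesssim\norm v^2/T,
\]
so $\norm v\lesssim\norm{Mv}$. If $w=Mw$, then $w'Mv=w'v$, and hence
\begin{equation}\label{eq:ends}
\norm{P_kw}^2\lesssim\sum_{t\in J}w_t^2 .
\end{equation}
For $w=e$ the right side is $O_p(1)$.
\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\noindent\textbf{Proof of Proposition \ref{prop:weights}}

\begin{proof}
In all three cases $\max_k\norm{\Omega_k}=O_p(1)$. In case (a), $G_k=D_k$. In the other cases it suffices, by \eqref{eq:Dupper}, to show that $G_k(c)\gtrsim d_k$ for unit vectors $c$ and large $d_k$. Put $\Sigma_z=R'\Sigma_xR$. All remainders below are uniform in $k$ and $c$.

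(b) With $C_k=Z_k'MZ_0$ we have $TG_k(c)=\{(N_{k_0}-C_k)c\}'(N_{k_0}+C_k)c$. Since $MZ_0=Z_0-X\{(1-\rho_0)R+o_p(1)\}$,
\[
N_{k_0}-C_k=d_k\{\theta_k\bar H_k+o_p(1)\},\qquad N_{k_0}+C_k=T\{s_k\Sigma_z+o_p(1)\}.
\]
Here $\bar H_k$ is the average of $z_tz_t'$ between $k$ and $k_0$, $\theta_k\in\{\rho_0,1-\rho_0\}$, and $\rho_0(1-\rho_0)\le s_k\le1$. Thus $G_k(c)/d_k=\theta_ks_k\,c'\bar H_k\Sigma_zc+o_p(1)$. For large $d_k$, $c'\bar H_k\Sigma_zc\gtrsim1$: by Assumption \ref{A:data}(ii) if $q=1$, and because $\bar H_k$ is close to $\Sigma_z$ if the regressors are stable.

(c) The slope condition says that $f_-'>0>f_+'$ on $(0,1)$. By monotonicity and the nonzero derivatives at $\rho_0$, there is a $\lambda>0$ with $|f_\pm(\rho)-f_\pm(\rho_0)|\ge\lambda|\rho-\rho_0|$ for all $\rho$. Since $f_\pm(r)-f_\pm(\rho_0)=O(1/T)$, \eqref{eq:Gstar} gives $G_k^*\gtrsim d_k$ for large $d_k$. This settles the mean model. In general,
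\begin{equation}\label{eq:scalar}
G_k(c)=\omega_k^2D_k(c)-(\omega_k^2-\omega_{k_0}^2)\,c'N_{k_0}c ,
\end{equation}
where $\omega_k^2-\omega_{k_0}^2=O(d_k/T)$ and $N_{k_0}=Tr(1-r)\Sigma_z+o_p(T)$.

Fix $\eta\in(0,1)$. In the sum of squares $D_k(c)$, keep the $d_k$ dates between $k$ and $k_0$ and the whole regime on the other side of $k_0$, say of length $l$. For large $d_k$, stability bounds the average of $x_tx_t'$ on each block below by $(1-\eta)\Sigma_x$. Minimizing over the coefficient common to the two blocks gives
\[
D_k(c)\ge(1-\eta)\frac{d_kl}{d_k+l}\,c'\Sigma_zc .
\]
In the mean model this is an equality with $\eta=0$. Comparing \eqref{eq:scalar} in the two models, we get $G_k(c)/c'\Sigma_zc\ge G_k^*-\{\eta\,\omega_k^2+o_p(1)\}d_k$. A small $\eta$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:necessary}}

\begin{proof}
(a) Since $T\norm{\delta_T}^2\to\infty$, Lemmas \ref{lem:design}(b) and \ref{lem:noise}(a) show that $\norm u^2$ has exact order $T\norm{\delta_T}^2$. Write $|v|_j^2=v'B_jv$, where $B_j=P_jB_jP_j$ is symmetric and bounded. Then
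\begin{equation}\label{eq:expand}
|Y|_j^2-|Y|_{k_0}^2=-G_j(\tilde\delta)+2e'B_ju+|e|_j^2 .
\end{equation}
Put $h=C\norm{\delta_T}^{-2}=o(T)$. For $d_j\le h$, \eqref{eq:max}, \eqref{eq:bridge} and Lemma \ref{lem:design}(b) give $|e|_j\lesssim\sqrt{h/T}$. Since $|e'B_ju|\le|e|_j|u|_j$ and $G_j\ge0$, the maximum of \eqref{eq:expand} over these dates is $O_p(1)$.

Now take $j=k$. The quadratic form $G_k$ is nonnegative and has norm $O(T)$, so $G_k(\tilde\delta)\le2G_k(\delta_T)+2G_k(\tilde\delta-\delta_T)=O_p(1)$. The Gaussian vectors $e$ and $u$ are independent. Given $u$, the term $e'B_ku$ is therefore normal with mean zero and some variance $V$. It suffices to prove that $V\to\infty$ in probability, for then date $k$ beats every date with $d_j\le h$ with probability at least $1/2-o(1)$.

Write $B_ku=MZ_ka$. From $\norm u\norm{B_ku}\ge|u|_k^2=|u|_{k_0}^2-O_p(1)\gtrsim\norm u^2$ we get
\[
T\norm{\delta_T}^2\lesssim\norm{B_ku}^2\lesssim n_k\norm a^2 .
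\]
In particular $\norm{P_ku}\to\infty$ in probability. This forces $n_k\to\infty$, because for $w=u$ the right side of \eqref{eq:ends} is $O_p(1)$. The variance $V$ is the squared distance from $Z_ka$ to the span of $(X,Z_0)$. Apply \eqref{eq:twoblock} to the two blocks into which $k$ cuts its regime. This gives
\[
V\gtrsim\min\{n_k,d_k\}\norm a^2\ge(d_k/T)\,n_k\norm a^2\gtrsim d_k\norm{\delta_T}^2\to\infty .
\]

(b) Sufficiency is Theorem \ref{thm:main}. Suppose that \eqref{eq:margin} fails for some $\tau$. By \eqref{eq:Dupper}, along a subsequence there are dates $k$ and unit vectors $c$ with $\ell:=\min\{d_k,T^\tau\}\to\infty$ and $G_k(c)=o(\ell)$. Put $\delta_T=c/\max\{G_k(c),\sqrt\ell\}^{1/2}$ on this subsequence, and let $\norm{\delta_T}=T^{-\tau/4}$ elsewhere. Then $\delta_T\to0$ and $T^\tau\norm{\delta_T}^2\to\infty$, so Assumption \ref{A:delta} holds. Along the subsequence $G_k(\delta_T)\le1$ and $d_k\norm{\delta_T}^2\to\infty$, so by (a) the rate fails.
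\end{proof}

\end{document}
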